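# Stopping Time Regret of BanditSpec: A Short Proof via Token Deficits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou et al. (2025) choose the hyperparameters of speculative decoding with a bandit algorithm, UCBSpec. Their main theorem states that its stopping time regret is logarithmic in the expected output length. Their proof combines optional stopping, self-normalized confidence intervals for all arms, and a threshold on the number of pulls. This note proves the theorem for the same algorithm, under the same assumptions, and with smaller constants. The proof tracks the *token deficit* of each arm. The mean of this deficit is proportional to the expected number of pulls, while the selection rule caps it at roughly the square root of the number of pulls. Comparing the two gives the theorem, with no concentration inequality for any suboptimal arm. Short proofs of the accompanying lower bound and adversarial upper bound are also given.

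## 1. Introduction

A Large Language Model (LLM) normally spends one forward pass on each token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) obtains several tokens per pass by verifying cheap drafts. How many it obtains depends on hyperparameters such as the draft model.

Hou et al. (2025) treat the candidate hyperparameters as the arms of a bandit and count the rounds needed to finish a response. This number is random and depends on the rewards, which may also depend on one another. Their analysis extends the classical scheme of Auer et al. (2002a) to this setting. It shows that every empirical mean is accurate, finds a sample size beyond which an accurately estimated suboptimal arm is rejected, and counts the pulls on either side of that threshold. Appendix A reviews the related literature.

Is it necessary to show that the suboptimal arms are estimated accurately at all? It is not, and the contributions of this note are as follows.

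- The main theorem of Hou et al. (Theorem 4.3) is derived from one identity, one pathwise inequality, and a one-sided Hoeffding bound for the best arm. The coefficient of the logarithm falls from $8$ to $7/4$, and the constant in the $O(\cdot)$ is absolute.
- Their lower bound (Theorem 4.4) and adversarial upper bound (Theorem 5.3) are reduced to classical fixed-horizon calculations by cutting the run at a deterministic time.

Assumptions and theorems carry the same numbers as their counterparts in Hou et al.

## 2. Preliminaries

**LLM Decoding.** Canonical decoding extends a prompt $\mathrm{pt}$ with tokens drawn one at a time from a target model $P$, until it draws EOS. Let $\bar N\ge1$ be the expected number of tokens it generates. Under greedy decoding the output is deterministic.

**Speculative Decoding.** A round takes the current prefix and a hyperparameter specification $S$, and returns between $1$ and $L+1$ tokens, where $L\ge1$. Rounds are *lossless*: given the past and $S$, running one round and then finishing canonically gives the same output law as finishing canonically at once. This is the defining guarantee of speculative decoding (Leviathan et al., 2023; Chen et al., 2023).

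**Notations.** Write $[K]=\{1,\dots,K\}$. Logarithms are natural, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

## 3. The Bandit Model of Speculative Decoding

Fix a prompt and a configuration $\nu=(P,\{S_i\}_{i\in[K]},L)$ with $K\ge2$. In round $t$, an algorithm $\mathtt{ALG}$ selects an arm $I_t$ using the history $\mathcal H_{t-1}$ of earlier arms and tokens. Speculative decoding with $S_{I_t}$ then returns $Y_t\in[1,L+1]$ tokens.

The run stops at the first round $T=\mathrm{ST}(\mathtt{ALG})$ whose tokens include EOS. Let $N$ be the number of tokens generated up to and including EOS. With $\mathtt{ALG}_j$ denoting the algorithm that always selects arm $j$, the *stopping time regret* is

$$
\mathrm{Reg}=\mathbb E[T]-\min_{j\in[K]}\mathbb E[\mathrm{ST}(\mathtt{ALG}_j)].
$$

**Proposition 3.1.** *Every algorithm satisfies*

$$
\mathbb E[N]=\bar N\qquad\text{and}\qquad T\le N\le\sum_{t=1}^T Y_t\le N+L. \tag{1}
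$$

The proof is in Appendix C.1. Hou et al. assume for convenience that EOS is the last token of its round, so that $\sum_{t\le T}Y_t=N$. The results below hold with or without that convention.

## 4. Stochastic Token Counts

**Assumption 4.1 (Stationary Mean Values).** There are $\mu_1,\dots,\mu_K\in[1,L+1]$ such that $\mathbb E[Y_t\mid\mathcal H_{t-1},I_t]=\mu_{I_t}$ in every round that is played.

No independence is assumed. Let $i^*$ be the best arm, taken to be unique, and put

$$
\mu^*=\mu_{i^*},\qquad \Delta_i=\mu^*-\mu_i,\qquad \mathrm H=\sum_{i\ne i^*}\frac1{\mu^*\Delta_i}.
$$

### 4.1 Upper Bound

**Algorithm Design.** Let $n_{i,t}$ be the number of pulls of arm $i$ in the first $t$ rounds, and let $\hat\mu_{i,t}$ be their average token count. UCBSpec has a parameter $\delta\in(0,1]$. It first pulls each arm once. For $t\ge K$, it takes $I_{t+1}$ to maximize

$$
\mathrm{UCB}_{i,t}=\hat\mu_{i,t}+\frac{w(n_{i,t},t)}{n_{i,t}},
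\qquad
w(n,t)=\frac L2\sqrt{(1+n)\Big(1+2\log\frac{Kt^2\sqrt{1+n}}{\delta}\Big)}.
$$

This is exactly the index of Hou et al.

**Theoretical Analysis.**

**Assumption 4.2 (Finite Generation Length).** $\bar N<\infty$.

**Theorem 4.3 (Upper Bound).** *Under Assumptions 4.1 and 4.2, for every prompt and configuration, UCBSpec satisfies*

$$
\mathrm{Reg}\le \mathrm H L^2\Big(\frac74\log\bar N+c_\delta\Big),
\qquad c_\delta=\frac{13}4+4\delta+\frac12\log\frac1\delta .
$$

*For the choice $\delta=1/2$ made by Hou et al., $c_\delta<6$ and $\mathrm{Reg}\le 11\,\mathrm HL^2\log\bar N$.*

The idea is to measure how many tokens arm $i$ has fallen short of the rate $\mu^*$. This is its *token deficit*,

$$
D_{i,t}=\sum_{s=1}^t\mathbf 1\{I_s=i\}(\mu^*-Y_s).
$$

Since $D_{i,t}=n_{i,t}(\mu^*-\hat\mu_{i,t})$, the definition of the index gives

$$
\mathrm{UCB}_{i,t}\ge\mu^*\iff D_{i,t}\le w(n_{i,t},t). \tag{2}
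$$

As long as the best arm's index is at least $\mu^*$, the algorithm therefore refuses any arm whose deficit after $n$ pulls exceeds a cap of order $L\sqrt{n\log t}$. Each pull of arm $i$ adds $\Delta_i$ to its deficit on average. This leads to $\Delta_i\,\mathbb E[n_{i,T}]\lesssim L\sqrt{\mathbb E[n_{i,T}]\log\bar N}$, from which the theorem follows. The complete proof is in Appendix C.2.

### 4.2 Lower Bound

Following Hou et al., this subsection assumes greedy decoding and strengthens Assumption 4.1. Arms are chosen from a set $\mathcal S_{\rm all}$ of specifications. Given any prompt and history, the token count of $S\in\mathcal S_{\rm all}$ has a fixed law $P_S$ with mean $\mu_S$, and these laws have finite pairwise divergences.

Consider prompts $\mathrm{pt}^m$ with output lengths $N_m\to\infty$. An algorithm is *consistent* if its regret is $o(N_m^a)$ for every $a\in(0,1]$, every such sequence, and every choice of arms from $\mathcal S_{\rm all}$.

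**Theorem 4.4 (Lower Bound).** *Every consistent algorithm satisfies*

$$
\liminf_{m\to\infty}\frac{\mathrm{Reg}(\mathrm{pt}^m)}{\log N_m}\ge\sum_{i\ne i^*}\frac{\Delta_i}{\mu^*\,\mathrm{kl}_i},
$$

*where $\mathrm{kl}_i=\inf\{\mathrm{KL}(P_{S_i},P_S):S\in\mathcal S_{\rm all},\ \mu_S>\mu^*\}$.*

Every run lasts at least $N_m/(L+1)$ rounds, and these rounds already force the stated regret. See Appendix C.4.

## 5. Adversarial Token Counts

Decoding is again greedy, so $N$ is deterministic.

**Assumption 5.1 (Adversarial Values).** $Y_t=y_{I_t,t}$, where the table $y_{i,t}\in[1,L+1]$ is fixed in advance.

**Algorithm Design.** EXP3Spec draws $I_t$ from the distribution $p_t$ defined by

$$
p_{t,i}\propto\exp\Big(-\eta_t\sum_{s<t}\hat Z_{i,s}\Big),\qquad
\eta_t=\sqrt{\frac{\log K}{tK}},\qquad
\hat Z_{i,t}=\mathbf 1\{I_t=i\}\frac{L+1-y_{i,t}}{L\,p_{t,i}}.
$$

**Theoretical Analysis.** The best fixed stopping time $T^*=\min_j\mathrm{ST}(\mathtt{ALG}_j)$ is deterministic.

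**Assumption 5.2 (Stopping Time).** $T\ge T^*$ almost surely.

Hou et al. state this with strict inequality. The weak form suffices.

**Theorem 5.3.** *Under Assumptions 4.2, 5.1 and 5.2, EXP3Spec satisfies*

$$
\mathrm{Reg}\le L+2L\sqrt{T^*K\log K}. \tag{3}
$$

*It also satisfies the bound of Hou et al.,*

$$
\mathrm{Reg}\le2L\min\Big\{\sqrt{NK\log K},\ \ 2LK\log K+\sqrt{T^*K\log K}\Big\}. \tag{4}
$$

Each token still missing at time $T^*$ costs at most one more round, so only the first $T^*$ rounds need analysis. See Appendix C.3.

## 6. Conclusions and Discussions

UCBSpec controls the realized deficit of each arm directly, and the expected deficits determine the stopping time regret up to the overshoot of the last round. This makes the accuracy of the suboptimal arms' estimates irrelevant to the proof.

**Other Indices.** Steps 1 and 2 of the main proof use the index only through (2) and an upper bound on $w$. Analyzing another radius of square-root type therefore comes down to counting how often it underestimates the best arm.

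**The Adversarial Assumption.** Theorem 5.3 retains Assumption 5.2. No claim is made here about EXP3Spec without it.

## Appendix A. Related Works

**Speculative Decoding.** The model, both algorithms, and the original forms of all three theorems are due to Hou et al. (2025). MetaSD (Kim et al., 2026; an earlier version dates from 2024) also has logarithmic stopping time regret, with a different reward and i.i.d. acceptance rates. Huang et al. (2026) extend the optional stopping analysis of Hou et al. to wall time. Liu et al. (2025) select drafters using full-information feedback.

**Multi-Armed Bandits.** The main proof borrows the following ideas.

- The union bound over sample sizes in Step 3 is that of Auer et al. (2002a). Setting aside the rounds in which the best arm's index is below its mean is also standard; see Garivier and Cappé (2011).
- Step 1 is a conditional form of Wald's identity (Wald, 1944). Flajolet and Jaillet (2015) use its term-by-term proof, together with concavity of the logarithm, to handle a random horizon. Perrault et al. (2018) also apply Jensen's inequality to a random horizon.
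- Comparing indices at an arm's last pull is a known device. Khamaru and Zhang (2024) and Han et al. (2024) combine it with concentration for all arms.
- Ren and Zhang (2024) analyze UCB through boundary crossing inequalities, whose proofs use Wald's identity. Li et al. (2025) control suboptimal arms in pure exploration through moments of crossing times.
- Absorbing a square root into the left-hand side, as in Step 4, is the self-bounding technique used, for example, by Zimmert and Seldin (2021).

The simplification here comes from writing the last-pull comparison as a bound on the realized deficit and taking its expectation directly. The identity needed for the regret decomposition then also bounds the number of pulls.

The fixed-horizon calculations behind the other two theorems are classical. Appendix C.3 follows the analysis of EXP3 (Auer et al., 2002b) in Bubeck and Cesa-Bianchi (2012, Theorem 3.1). Appendix C.4 follows Lai and Robbins (1985), in the form of Lattimore and Szepesvári (2020, Theorem 16.2), as does the proof of Hou et al. In these two proofs, only the reductions to a fixed horizon are offered as simplifications.

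## Appendix B. Additional Remarks

### B.1 Comparison with Earlier Proofs

| Task | Hou et al. (2025) | This note |
|---|---|---|
| Regret decomposition | Martingale and optional stopping theorem | Termwise expectation |
| Best arm | Self-normalized bound (Abbasi-Yadkori et al., 2011) | Hoeffding's lemma, one tail |
| Suboptimal arms | Self-normalized bound for each arm | No tail bound |
| Counting pulls | Implicit threshold, solved with a lemma of Antos et al. (2010), then a split of the pulls | Expectation of one pathwise inequality |

One could also repair the textbook UCB1 proof for a random horizon, using Hoeffding's inequality in place of the self-normalized bound. That route needs Steps 1 and 3 below and Jensen's inequality. It additionally needs a tail bound for each suboptimal arm, a pull threshold, and the count on both sides of the threshold. Inequality (7) replaces all three.

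At $\delta=1/2$, the explicit bound that ends the proof of Hou et al. is at least $\mathrm HL^2(8\log\bar N+7)$, because $K\ge2$ and $\Delta_i\le L$. The bound in Theorem 4.3 is thus smaller on every instance. It increases with $\bar N$, so it also remains valid if lengths are taken to include the prompt.

### B.2 A Gap-Free Bound

Sum (9) below over $i\ne i^*$, and apply Cauchy–Schwarz with $\sum_i\mathbb E[n_{i,T}]\le\bar N$. Then (6) gives

$$
\mathrm{Reg}\le\frac{L}{\mu^*}\Big(\frac12\sqrt{K\bar N\big(1+2\log(1/\delta)+7\log\bar N\big)}+3K\Big).
$$

This derivation also allows several optimal arms.

## Appendix C. Proofs of the Results

### C.1 Proof of Proposition 3.1

Consider the procedure that follows the algorithm for up to $r$ rounds and then finishes canonically. By losslessness, changing $r$ to $r+1$ preserves the output law. For $r=0$ that law is the canonical one. The procedure agrees with the full run on the first $r$ output tokens, or on the whole output if it is shorter. Since $r$ is arbitrary, the full run has the canonical law, and $\mathbb E[N]=\bar N$.

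Every round supplies at least one of the $N$ tokens. Only the last round can return tokens after EOS, and it returns at most $L$ of them. This proves the inequalities. ∎

### C.2 Proof of Theorem 4.3

The proof has four steps:

- The mean of the deficit.
- A pathwise bound on the deficit.
- The number of bad times.
- Comparing the mean with the bound.

Set $I_t=0$ for $t>T$, so that $n_{i,t}$ and $D_{i,t}$ stay constant after the run ends.

**Step 1: The mean of the deficit.** This step holds for any algorithm. By Assumption 4.1,

$$
\mathbb E\big[\mathbf 1\{I_t=i\}(\mu^*-Y_t)\big]=\Delta_i\,\mathbb P(I_t=i).
$$

Sum over $t\ge1$. Fubini's theorem applies because $|\mu^*-Y_t|\le L$ and $\mathbb E[T]\le\bar N<\infty$. Hence

$$
\mathbb E[D_{i,T}]=\Delta_i\,\mathbb E[n_{i,T}]. \tag{5}
$$

Since $\sum_iD_{i,T}=\mu^*T-\sum_{t\le T}Y_t$, equations (1) and (5) give

$$
\mu^*\mathbb E[T]-\sum_i\Delta_i\mathbb E[n_{i,T}]\in[\bar N,\bar N+L].
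$$

The sum is nonnegative for every $\mathtt{ALG}_j$ and zero for $\mathtt{ALG}_{i^*}$. Thus $\mu^*\min_j\mathbb E[\mathrm{ST}(\mathtt{ALG}_j)]$ lies in the same interval, and

$$
\Big|\mu^*\,\mathrm{Reg}-\sum_{i\ne i^*}\Delta_i\mathbb E[n_{i,T}]\Big|\le L. \tag{6}
$$

**Step 2: A pathwise bound on the deficit.** Call a time $t$ with $K\le t<T$ *bad* if $\mathrm{UCB}_{i^*,t}<\mu^*$, and *good* otherwise. Let $B$ be the number of bad times, and put

$$
\ell(x)=1+2\log(1/\delta)+7\log x.
$$

The claim is that on every run, for every $i\ne i^*$,

$$
D_{i,T}\le\frac L2\sqrt{n_{i,T}\,\ell(T)}+L(1+B). \tag{7}
$$

Let $s$ be the last good time with $I_{s+1}=i$, or $s=0$ if there is none. If $s>0$, then $\mathrm{UCB}_{i,s}\ge\mathrm{UCB}_{i^*,s}\ge\mu^*$. By (2),

$$
D_{i,s}\le w(n_{i,s},s)\le\frac L2\sqrt{n_{i,T}\,\ell(T)},
$$

where the second inequality uses $1+n_{i,s}\le n_{i,T}\le T$ and $K\le s\le T$. If $s=0$, the same final bound holds because $D_{i,0}=0$.

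After time $s$, arm $i$ is pulled at most $1+B$ times. One pull is in round $s+1$, or in the initialization if $s=0$, and every other pull immediately follows a bad time. Each pull adds at most $L$ to the deficit, which proves (7).

**Step 3: The number of bad times.** Fix $\lambda>0$. Applying Lemma D.1 conditionally on $(\mathcal H_{s-1},I_s)$ for $s=t,t-1,\dots,1$ gives

$$
\mathbb E\exp\big(\lambda D_{i^*,t}-\lambda^2L^2n_{i^*,t}/8\big)\le1.
$$

For fixed $t\ge K$ and $n\in[t]$, Markov's inequality with $\lambda=4w(n,t)/(nL^2)$ yields

$$
\mathbb P\big(n_{i^*,t}=n,\ D_{i^*,t}>w(n,t)\big)
\le\exp\Big(-\frac{2w(n,t)^2}{nL^2}\Big)
\le\frac{\delta}{Kt^2\sqrt n}.
$$

By (2), if $t$ is bad then one of these events occurs. Therefore

$$
\mathbb E[B]\le\sum_{t\ge2}\sum_{n=1}^t\frac{\delta}{Kt^2\sqrt n}
\le\frac{2\delta}K\sum_{t\ge2}t^{-3/2}\le\frac{4\delta}K\le2\delta. \tag{8}
$$

**Step 4: Comparing the mean with the bound.** Write $x_i=\mathbb E[n_{i,T}]$. Jensen's inequality and (1) give $\mathbb E[\ell(T)]\le\ell(\bar N)$. Take expectations in (7), and use (5), (8) and Cauchy–Schwarz:

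$$
\Delta_ix_i\le\frac L2\sqrt{x_i\,\ell(\bar N)}+L(1+2\delta). \tag{9}
$$

By AM–GM, the first term on the right is at most $\Delta_ix_i/2+L^2\ell(\bar N)/(8\Delta_i)$. Rearranging and using $L\le L^2/\Delta_i$ gives

$$
\Delta_ix_i\le\frac{L^2}{\Delta_i}\Big(\frac{\ell(\bar N)}4+2+4\delta\Big).
$$

Insert this into (6). Since $L/\mu^*\le\mathrm HL^2$,

$$
\mathrm{Reg}\le\mathrm HL^2\Big(\frac{\ell(\bar N)}4+3+4\delta\Big)
=\mathrm HL^2\Big(\frac74\log\bar N+c_\delta\Big).
$$

Finally, let $\delta=1/2$, so that $c_\delta<6$. If $\bar N\ge2$, the last bracket is at most $11\log\bar N$. If $\bar N<2$, then $\mathrm{Reg}\le\bar N-1\le2\log\bar N$, which suffices because $\mathrm HL^2\ge L/(L+1)\ge1/2$. ∎

### C.3 Proof of Theorem 5.3

**Step 1: Reduction to a fixed horizon.** Put $h=T^*$, and let arm $j$ attain it. By (1) applied to $\mathtt{ALG}_j$, $N\le\sum_{t\le h}y_{j,t}$. Since $T\ge h$ and $Y_t\ge1$,

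$$
T-h\le\sum_{t=h+1}^TY_t\le N+L-\sum_{t\le h}Y_t\le L+\sum_{t\le h}(y_{j,t}-y_{I_t,t}). \tag{10}
$$

**Step 2: The classical EXP3 calculation.** Define

$$
z_{i,t}=\frac{L+1-y_{i,t}}L\in[0,1],\qquad
\Phi_t(\eta)=-\frac1\eta\log\Big(\frac1K\sum_ie^{-\eta\sum_{s\le t}\hat Z_{i,s}}\Big).
$$

The inequalities $\log u\le u-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$
\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)
=-\frac1{\eta_t}\log\sum_ip_{t,i}e^{-\eta_t\hat Z_{i,t}}
\ge z_{I_t,t}-\frac{\eta_t}{2p_{t,I_t}}.
$$

By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. Since $\eta_t$ decreases and $\Phi_0=0$, the left-hand sides for $t\le h$ sum to at most

$$
\Phi_h(\eta_h)\le\sum_{t\le h}\hat Z_{j,t}+\frac{\log K}{\eta_h}.
$$

Now $\mathbb E[\hat Z_{j,t}]=z_{j,t}$ and $\mathbb E[1/p_{t,I_t}]=K$, so

$$
\mathbb E\sum_{t\le h}(z_{I_t,t}-z_{j,t})\le\frac{\log K}{\eta_h}+\frac K2\sum_{t\le h}\eta_t\le2\sqrt{hK\log K}.
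$$

Multiplying by $L$ and using (10) proves (3).

**Step 3: The original form.** Let $c=2L\sqrt{K\log K}$, so that $c\ge L$ and $c^2\ge2L$. Write $R=\mathrm{Reg}$. By (3), $R\le c^2+c\sqrt h$, which is the second bound in (4).

The first bound is $R\le c\sqrt N$. It is clear if $R\le L$. Otherwise, use (3) together with $h\le N-R$, which follows from $T\le N$:

$$
R^2-2LR\le(R-L)^2\le c^2h\le c^2(N-R)\le c^2N-2LR.
$$

Hence $R^2\le c^2N$. ∎

### C.4 Proof of Theorem 4.4

**Step 1: Reduction to a fixed horizon.** Put $h=\lceil N_m/(L+1)\rceil$. By (1), $T\ge h$ under every choice of arms. Hence (6) gives

$$
\sum_{j\ne i^*}\Delta_j\mathbb E[n_{j,h}]\le\mu^*\,\mathrm{Reg}+L. \tag{11}
$$

Under greedy decoding, the tokens seen before a round are determined by the prompt and the earlier token counts. The first $h$ rounds therefore form an ordinary stochastic bandit with reward laws $P_{S_j}$.

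**Step 2: The classical change of measure.** Fix $i\ne i^*$ and $S\in\mathcal S_{\rm all}$ with $\mu_S>\mu^*$. If no such $S$ exists, then $\mathrm{kl}_i=\infty$ and arm $i$ contributes zero to the claimed bound.

Obtain $\nu'$ from $\nu$ by replacing $S_i$ with $S$, so that $i$ is the unique best arm of $\nu'$. Fix $a\in(0,1)$. Consistency and (11), applied to both configurations, give

$$
\mathbb E_\nu[n_{i,h}]=O(h^a),\qquad \mathbb E_{\nu'}[h-n_{i,h}]=O(h^a).
$$

For $A=\{n_{i,h}>h/2\}$, Markov's inequality yields $\mathbb P_\nu(A)+\mathbb P_{\nu'}(A^c)=O(h^{a-1})$. By Lemma D.2,

$$
\mathbb E_\nu[n_{i,h}]\,\mathrm{KL}(P_{S_i},P_S)\ge(1-a)\log h-O(1).
$$

Since $\log h/\log N_m\to1$, letting $m\to\infty$, then $a\downarrow0$, and then optimizing over $S$ gives

$$
\liminf_{m\to\infty}\frac{\mathbb E_\nu[n_{i,h}]}{\log N_m}\ge\frac1{\mathrm{kl}_i}.
$$

Substituting into (11) completes the proof. ∎

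## Appendix D. Supporting Lemmas

**Lemma D.1 (Hoeffding, 1963).** *If $X$ has mean zero and takes values in an interval of length $L$, then $\mathbb E[e^{\lambda X}]\le e^{\lambda^2L^2/8}$ for all real $\lambda$.*

The next lemma is used only for Theorem 4.4. It combines the Bretagnolle–Huber inequality with the fixed-horizon chain rule for $\mathrm{KL}$.

**Lemma D.2 (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).** *Run the same policy for a deterministic number $h$ of rounds on two stochastic bandits with reward laws $(P_j)_{j\in[K]}$ and $(P'_j)_{j\in[K]}$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the two histories, and let $\mathbb E$ denote expectation under $\mathbb P$. Every event $A$ determined by these rounds satisfies*

$$
\mathbb P(A)+\mathbb P'(A^c)\ge\frac12\exp\Big(-\sum_j\mathbb E[n_{j,h}]\,\mathrm{KL}(P_j,P'_j)\Big).
$$
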